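\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{lem}{\textbf{Lemma}}[section]
\newtheorem{thm}[lem]{\textbf{Theorem}}
\newtheorem{de}[lem]{\textbf{Definition}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[The structure of Lipschitz-type bifunctions]{Monotone Lipschitz-type equilibrium problems in a Hilbert space are mixed variational inequalities up to a sharp logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Using Markov chains and martingales, we determine the structure of monotone equilibrium bifunctions of Lipschitz type. On bounded subsets of its domain in a Hilbert space, such a bifunction $h$ equals $\varphi(y)-\varphi(x)+\langle y-x,Bx\rangle$ up to a remainder of order $t^2\log(1/t)$, where $t=\|x-y\|$ and the operator $B$ is log-Lipschitz. The constants do not depend on the dimension. An example in $\ell_2$ shows that the logarithm is sharp, and that $\varphi$ cannot always be chosen convex and lower semicontinuous. If the domain is bounded, closed and convex and each $h(x,\cdot)$ is convex and subdifferentiable, then allowing an additive error $\varepsilon$ makes a convex $\varphi$ and a Lipschitz $B$ possible, with constants of the optimal order $\log(1/\varepsilon)$. The representation extends, with exponent $q$ in place of $2$, to monotone Bregman--Lipschitz-type bifunctions in a $q$-uniformly smooth Banach space, provided the Bregman function has a $(q-1)$-H\"older gradient on the convex domain.
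\end{abstract}

\maketitle

\section{\textbf{Introduction}}

All spaces in this paper are real. We write $E^*$ for the dual of a Banach space $E$, and $\langle x,x^*\rangle$ for the pairing. A Hilbert space is identified with its dual. A bifunction on a nonempty set $C\subseteq E$ is a function $h:C\times C\to\mathbb{R}$ that vanishes on the diagonal. Its equilibrium problem \cite{BO} asks for a point $x\in C$ with $h(x,y)\geq0$ for all $y\in C$. The bifunction is monotone if $h(x,y)+h(y,x)\leq0$ for all $x,y\in C$.

Let $f$ be convex and G\^ateaux differentiable, with Bregman distance $D_f(y,x)=f(y)-f(x)-\langle y-x,\nabla f(x)\rangle$. Orouji, Soori, O'Regan and Agarwal \cite{OSOA} proposed a shrinking projection algorithm with an extragradient step, for bifunctions on a closed convex set that satisfy the following conditions:
\begin{itemize}
\item[A1.] $h(x,y)\geq0$ implies $h(y,x)\leq0$;
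\item[A2.] $h(x,z)\leq h(x,y)+h(y,z)+c_1D_f(y,x)+c_2D_f(z,y)$ for some $c_1,c_2>0$;
\item[A3.] $h$ is jointly sequentially weakly continuous;
\item[A4.] each $h(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable;
\item[A5.] each $h(\cdot,z)$ is upper semicontinuous along segments.
\end{itemize}
Condition A2 is the one that permits a constant step size, as the following result of Eskandani, Raeisi and Rassias shows.

\begin{thm}[\cite{ERR}; see also {\cite[Section 2]{OSOA}}]
Let $E$ be reflexive, let $C$ be closed and convex, let $f:E\to\mathbb{R}$ be Legendre and strongly coercive, and let $h$ satisfy {\rm A1--A4}. Given $x\in C$ and $\alpha>0$, let $u$ minimize $\alpha h(x,\cdot)+D_f(\cdot,x)$ and let $v$ minimize $\alpha h(u,\cdot)+D_f(\cdot,x)$ over $C$. Then every equilibrium $p$ satisfies
\[
D_f(p,v)\leq D_f(p,x)-(1-\alpha c_1)D_f(u,x)-(1-\alpha c_2)D_f(v,u).
\]
\end{thm}

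For $1<q\leq2$ and $c>0$, consider the condition
\begin{equation}\tag{$L_q$}
h(x,z)\leq h(x,y)+h(y,z)+c\big(\|x-y\|^q+\|y-z\|^q\big),\quad\forall x,y,z\in C.
\end{equation}
It follows from A2 whenever $C$ is convex and $\nabla f$ is H\"older continuous of exponent $q-1$ on $C$. This covers $f=\frac12\|\cdot\|^2$ on bounded convex subsets of a $q$-uniformly smooth space. In a Hilbert space with this $f$, A2 is equivalent to $(L_2)$. That is the Lipschitz-type condition of Mastroeni \cite{M}, on which the extragradient method of Quoc, Muu and Nguyen \cite{QMN} and its many successors rest.

The usual examples of $(L_2)$ come from mixed variational inequalities, that is, from
\begin{equation}\label{mvi}
h(x,y)=\varphi(y)-\varphi(x)+\langle y-x,Bx\rangle
\end{equation}
with $\varphi$ convex and $B$ Lipschitz. A term of size $O(\|x-y\|^2)$ may be added, and this accounts for the quadratic test problems of \cite{QMN}. The variational inequalities and the numerical example in \cite[Sections 4 and 5]{OSOA} also have the form \eqref{mvi}. It is therefore natural to ask whether every monotone Lipschitz-type bifunction arises in this way and, if not, how much more general the equilibrium theory is.

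The closest results known to us concern vector fields in finite dimensions. If $h(x,y)$ is the integral of a smooth field along the segment from $x$ to $y$, then $(L_2)$ says that the field has bounded curl. In $\mathbb{R}^n$, singular integrals locally produce a log-Lipschitz field with the same curl; the planar estimate is familiar from the work of Yudovich \cite{Yu}. This method gives constants that depend on $n$, and it uses Lebesgue measure. Preiss and McMullen showed that a Lipschitz field cannot be expected.

\begin{thm}[\cite{Mc,Pr}]
Some bounded measurable function on $\mathbb{R}^2$ is not the divergence, and hence not the curl, of any Lipschitz vector field.
\end{thm}

In this paper, we answer the question above in every Hilbert space.

\begin{thm}\label{intro}
There is an absolute constant $K_0$ with the following property. Let $C$ be any subset of a Hilbert space $H$, let $o\in C$, and let $h$ be a monotone bifunction on $C$ satisfying $(L_2)$. Then there exist $\varphi:C\to\mathbb{R}$ and $B:C\to H$ such that, for all distinct $x,y\in C$,
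\begin{align*}
|h(x,y)-\varphi(y)+\varphi(x)-\langle y-x,Bx\rangle|&\leq K_0c\,\|x-y\|^2\,\ell(x,y),\\
\|Bx-By\|&\leq K_0c\,\|x-y\|\,\ell(x,y),
\end{align*}
where
\begin{equation}\label{ell}
\ell(x,y)=1+\log\frac{\|x-o\|+\|y-o\|}{\|x-y\|}.
\end{equation}
\end{thm}

No convexity, continuity or measurability is assumed, and $\varphi$ is not claimed to be convex. Section 3 proves the theorem for $(L_q)$ in spaces with an equivalent $q$-uniformly smooth norm. For convex $C$, it also replaces monotonicity by a weaker condition that is necessary and sufficient.

Section 4 gives three applications: to pseudomonotone bifunctions, to approximation by problems \eqref{mvi} with convex $\varphi$ and Lipschitz $B$, and to a dimension-free decomposition of fields with bounded curl. Section 5 constructs a monotone bifunction on a compact convex subset of $\ell_2$ that satisfies A1--A5. For it, neither logarithm in Theorem \ref{intro} can be improved, and no lower semicontinuous convex $\varphi$ is possible, whatever the operator $B$. Section 5 also shows that some smoothness of the space is needed. Our results are existence statements and do not provide an algorithm for computing $\varphi$ and $B$.

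The proofs use several known ideas. The three-point inequality that we solve is modelled on the extension conditions of Wells \cite{W} and Le Gruyer \cite{LG}. Ball \cite{Ba} introduced the use of Markov chains as dual objects in extension problems. The decomposition into forward and backward martingales is due to Lyons and Zheng \cite{LZ}, and was applied in smooth Banach spaces in \cite{NPSS}. The chains in those works are reversible. Ours are not, and a balance condition supplied by duality takes the place of reversibility. The main example is inspired by the Kalton--Peck map \cite{KP}. Dyadic martingales were used to test convex decompositions in \cite{KKV}.

\section{\textbf{Preliminaries}}

\begin{de}
Let $h$ be a bifunction on $C$, and let $\varphi:C\to\mathbb{R}$ and $B:C\to E^*$. The remainder of the pair $(\varphi,B)$ is
\[
\R(x,y)=h(x,y)-\varphi(y)+\varphi(x)-\langle y-x,Bx\rangle.
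\]
The pair represents $h$ if, for every $x\in C$, we have $\R(x,y)=o(\|y-x\|)$ as $y\to x$ in $C$.
\end{de}

Suppose that $(\varphi,B)$ represents $h$ and that $C$ and $h(x,\cdot)$ are convex. Extend $\varphi$ and $h(x,\cdot)$ by $+\infty$ outside $C$. Then the subdifferential of $h(x,\cdot)$ at $x$ equals $\hat\partial\varphi(x)+Bx$, where $\hat\partial$ is the Fr\'echet subdifferential. So the equilibrium problem becomes the inclusion $0\in\hat\partial\varphi(x)+Bx$.

The space $E$ has martingale type $q$ with constant $S$ if
\[
\E\Big\|\sum_nd_n\Big\|^q\leq S^q\sum_n\E\|d_n\|^q
\]
for every finite martingale difference sequence $(d_n)$ in $E$. A Hilbert space has martingale type $2$ with $S=1$. For $1<p<\infty$, the space $L^p$ has martingale type $\min\{p,2\}$. We denote independent uniform random signs by $\epsilon_1,\epsilon_2,\dots$. A martingale is dyadic if it starts at a constant and its differences have the form $\epsilon_nw_n(\epsilon_1,\dots,\epsilon_{n-1})$.

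\begin{lem}[\cite{J,P}]\label{pis}
Let $E$ be a Banach space and $1<q\leq2$.
\begin{itemize}
\item[{\rm(i)}] $E$ has martingale type $q$ if and only if it has an equivalent $q$-uniformly smooth norm. This holds for some $q>1$ if and only if $E$ is superreflexive.
\item[{\rm(ii)}] If $E$ is not superreflexive, then there is $\theta>0$ such that the unit ball of $E^*$ contains dyadic martingales of every finite length whose differences all have norm greater than $\theta$.
\end{itemize}
\end{lem}

For a finite sequence $u=(u_0,\dots,u_N)$ in $E$ and $r>0$, let $J_r(u)$ be the largest $k$ for which there are indices
\[
s_1<t_1\leq s_2<t_2\leq\dots\leq s_k<t_k\quad\text{with}\quad\|u_{t_j}-u_{s_j}\|>r\ \text{ for all }j.
\]
This number does not change when $u$ is reversed, negated or translated. Moreover, $rJ_r(u)\leq\sum_n\|u_n-u_{n-1}\|$.

The next lemma adapts the point removal argument of Young \cite{Yo}.

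\begin{lem}\label{young}
If $h$ satisfies $(L_q)$, then every sequence $u=(u_0,\dots,u_N)$ in $C$ satisfies
\[
h(u_0,u_N)\leq\sum_{n=1}^Nh(u_{n-1},u_n)+4qc\int_0^\infty r^{q-1}J_r(u)\,dr.
\]
\end{lem}

\begin{proof}
Delete the interior terms one at a time. When $n$ of them remain, delete one for which the longer of the two adjacent steps is as short as possible, and call that length $\delta_n$. By $(L_q)$, the sum of $h$ over consecutive terms increases by at most $2c\delta_n^q$.

Suppose that $\delta_n>r$. Then each of the $n$ interior terms is adjacent to a step longer than $r$, so $n\leq2J_r(u)$. Hence at most $2J_r(u)$ of the numbers $\delta_n$ exceed $r$, and $\sum_n\delta_n^q\leq2q\int_0^\infty r^{q-1}J_r(u)\,dr$.
\end{proof}

The following jump estimate is standard; compare \cite{PX}.

\begin{lem}\label{jump}
Let $E$ have martingale type $q$ with constant $S$, and let $M=(M_0,\dots,M_N)$ be a martingale in $E$ with differences $d_n$. Then
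\[
\E J_r(M)\leq(2S/r)^q\sum_n\E\|d_n\|^q.
\]
\end{lem}

\begin{proof}
Put $\nu_0=0$. Let $\nu_{k+1}$ be the first $n>\nu_k$ with $\|M_n-M_{\nu_k}\|>r/2$, or $\infty$ if there is none. If $s<t$ and $\|M_t-M_s\|>r$, then $(s,t]$ contains some $\nu_k$. Therefore
\[
(r/2)^qJ_r(M)\leq\sum_k\Big\|\sum_{n=1}^N\one_{\{\nu_k<n\leq\nu_{k+1}\}}d_n\Big\|^q.
\]
The indicators are predictable, so the martingale type inequality applies to each inner sum.
\end{proof}

Finally, we record Stokes' formula for a triangle in the form in which we use it.

\begin{lem}\label{stokes}
Let $C$ be a convex subset of a Hilbert space $H$. Let $A$ be a $C^1$ mapping from a neighbourhood of $C$ into $H$, with $\|A'(x)-A'(x)^*\|\leq\kappa$ on $C$. Put
\[
I_A(x,y)=\int_0^1\langle y-x,A(x+s(y-x))\rangle\,ds.
\]
Then $I_A(x,y)=-I_A(y,x)$, and for all $x,y,z\in C$,
\[
|I_A(x,z)-I_A(x,y)-I_A(y,z)|\leq\tfrac\kappa2\|x-y\|\,\|y-z\|.
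\]
\end{lem}

\section{\textbf{Main results}}

Fix $o\in C$ and put $\rho(x,y)=\|x-o\|+\|y-o\|$. For $\tau>0$ and $\rho\geq0$, let
\[
\Theta(\tau,\rho)=\tau^q\big(1+\log^+(\rho/\tau)\big),\qquad\Theta(0,\rho)=0.
\]
The function $\Theta$ is continuous and nondecreasing in each variable, and $\Theta(3\tau,\rho)\leq9\Theta(\tau,\rho)$. With $\ell$ as in \eqref{ell}, we have $\Theta(\|x-y\|,\rho(x,y))=\|x-y\|^q\ell(x,y)$ for $x\neq y$.

\begin{thm}\label{main}
Let $E$ have martingale type $q\in(1,2]$ with constant $S$, and put
\[
K=4q\,14^q\max\Big\{(4S)^q,\frac3{q-1}\Big\}.
\]
Let $C$ be any subset of $E$, let $o\in C$, and let $h$ be a bifunction on $C$ satisfying $(L_q)$. Then there exist $\varphi:C\to\mathbb{R}$ and $B:C\to E^*$ such that
\begin{equation}\label{three}
\begin{split}
\varphi(y)-\varphi(x)&+\langle z-x,Bx\rangle-\langle z-y,By\rangle\\
&\leq h(x,y)+Kc\,\Theta\big(\|z-x\|+\|z-y\|,\rho(x,y)\big)
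\end{split}
\end{equation}
for all $x,y\in C$ and $z\in E$.
\end{thm}

\begin{proof}
After a translation we may assume that $o=0$. The argument has six steps.

\medskip
$Step\,1$: It is enough to solve \eqref{three} for finitely many triples at a time.

Suppose that for each finite set $\mathcal F\subseteq C\times C\times E$, some pair $(\varphi_{\mathcal F},B_{\mathcal F})$ satisfies \eqref{three} on $\mathcal F$. The left side of \eqref{three} is unchanged when $\varphi(v)$ is replaced by $\varphi(v)-\varphi(0)+\langle v,B0\rangle$ and $Bv$ by $Bv-B0$. So we may assume that $\varphi_{\mathcal F}(0)=0$ and $B_{\mathcal F}0=0$. The left sides for the triples $(0,x,x)$ and $(x,0,x+w)$ are then
\[
\varphi_{\mathcal F}(x)\quad\text{and}\quad-\varphi_{\mathcal F}(x)+\langle w,B_{\mathcal F}x\rangle.
\]

Fix $x\in C$ and $w\in E$ with $\|w\|\leq1$. Once $\mathcal F$ contains $(0,x,x)$, $(x,0,x)$ and $(x,0,x\pm w)$, the numbers $\varphi_{\mathcal F}(x)$ and $\langle w,B_{\mathcal F}x\rangle$ are bounded by a constant independent of $\mathcal F$ and $w$. Take limits along an ultrafilter that refines the inclusion order on the sets $\mathcal F$. The limits define a number $\varphi(x)$ and a bounded linear functional $Bx$, and these satisfy \eqref{three} for every triple.

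\medskip
$Step\,2$: We pass to the dual problem.

Fix triples $(x_i,y_i,z_i)$, indexed by a finite set $I$, and put
\[
\tau_i=\|z_i-x_i\|+\|z_i-y_i\|,\qquad\rho_i=\|x_i\|+\|y_i\|.
\]
As $(\varphi,B)$ varies, the left sides of \eqref{three} fill a linear subspace of $\mathbb{R}^I$. By Farkas' lemma, the finite system is solvable provided that
\begin{equation}\label{dual}
\sum_i\mu_i\big(h(x_i,y_i)+Kc\,\Theta(\tau_i,\rho_i)\big)\geq0
\end{equation}
for every probability vector $\mu$ orthogonal to this subspace. Fix such a $\mu$ and discard the indices with $\mu_i=0$. The coefficients of $\varphi(v)$ and of $Bv$ show that, for every $v\in C$,
\begin{gather}
\sum_{x_i=v}\mu_i=\sum_{y_i=v}\mu_i=:\pi(v),\label{flow}\\
\sum_{x_i=v}\mu_i(z_i-v)=\sum_{y_i=v}\mu_i(z_i-v).\label{bal}
\end{gather}
It remains to prove \eqref{dual}.

\medskip
$Step\,3$: We build a stationary Markov chain.

Fix $N\geq1$. If $y_{i_n}=x_{i_{n+1}}$ for all $n<N$, give the sequence $(i_1,\dots,i_N)\in I^N$ the probability
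\[
\prod_{n=1}^N\mu_{i_n}\Big/\prod_{n=1}^{N-1}\pi(y_{i_n}).
\]
Give all other sequences probability zero. By \eqref{flow}, this is a probability measure. Put $X_0=x_{i_1}$ and $X_n=y_{i_n}$. Each $i_n$ has law $\mu$, and each $X_n$ has law $\pi$.

For a family $u=(u_i)_{i\in I}$ in $E$ and a point $v$ with $\pi(v)>0$, define
\[
Pu(v)=\frac1{\pi(v)}\sum_{x_i=v}\mu_iu_i,\qquad Qu(v)=\frac1{\pi(v)}\sum_{y_i=v}\mu_iu_i.
\]
The product formula gives
\begin{equation}\label{cond}
\begin{split}
\E[u_{i_n}\mid X_0,i_1,\dots,i_{n-1}]&=Pu(X_{n-1}),\\
\E[u_{i_n}\mid i_{n+1},\dots,i_N,X_N]&=Qu(X_n).
\end{split}
\end{equation}

\medskip
$Step\,4$: We decompose the motion of the chain outside a ball.

Fix $r>0$ and put
\[
a_i=\one_{\{\|x_i\|>r\}}(z_i-x_i),\quad b_i=\one_{\{\|y_i\|>r\}}(z_i-y_i),\quad U_n=\sum_{k=1}^n(a_{i_k}-b_{i_k}).
\]
By \eqref{bal}, we have $Pa=Qb$. Write $a=a'+a''$ and $b=b'+b''$, where $a'_i=\one_{\{\tau_i\leq r\}}a_i$ and $b'_i=\one_{\{\tau_i\leq r\}}b_i$. Then $Pa'-Qb'=Qb''-Pa''$, and therefore
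\begin{equation}\label{dec}
U_n=M_n-M_n^*+V_n+Pa'(X_0)-Pa'(X_n),
\end{equation}
where
\begin{align*}
M_n&=\sum_{k=1}^n\big(a'_{i_k}-Pa'(X_{k-1})\big),\qquad M_n^*=\sum_{k=1}^n\big(b'_{i_k}-Qb'(X_k)\big),\\
V_n&=\sum_{k=1}^n\big(a''_{i_k}-b''_{i_k}+Qb''(X_k)-Pa''(X_k)\big).
\end{align*}
Since $\|Pa'(v)\|\leq r$ for every $v$, \eqref{dec} implies
\begin{equation}\label{J1}
J_{5r}(U)\leq J_r(M)+J_r(M^*)+J_r(V).
\end{equation}

By \eqref{cond}, both $(M_n)$ and $(M_N^*-M_{N-n}^*)$ are martingales. Subtracting a conditional expectation multiplies a $q$-th moment by at most $2^q$. Also,
\[
\|a_i'\|^q+\|b_i'\|^q\leq\tau_i^q\one_{\{\tau_i\leq r<\rho_i\}}.
\]
Hence Lemma \ref{jump} gives
\begin{equation}\label{J2}
\E J_r(M)+\E J_r(M^*)\leq(4S)^qN\sum_i\mu_i(\tau_i/r)^q\one_{\{\tau_i\leq r<\rho_i\}}.
\end{equation}
Estimating $J_r(V)$ by the length of the sequence $V$, we obtain
\begin{equation}\label{J3}
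\E J_r(V)\leq\frac{2N}r\sum_i\mu_i\big(\|a_i''\|+\|b_i''\|\big)\leq2N\sum_i\mu_i(\tau_i/r)\one_{\{r<\tau_i\}}.
\end{equation}

\medskip
$Step\,5$: We show that
\begin{equation}\label{J4}
J_{14r}(X)\leq J_{5r}(U)+\#\{n:\tau_{i_n}>r\}.
\end{equation}

Suppose that $\|X_t-X_s\|>14r$ and that $\tau_{i_n}\leq r$ for $s<n\leq t$. It suffices to find a subinterval of $[s,t]$ over which $U$ changes by more than $5r$. Note that $\|X_n-X_{n-1}\|\leq r$ for $s<n\leq t$. Note also that $U$ and $X$ have the same increments on any interval where $\|X_n\|>r$ throughout.

If $[s,t]$ is such an interval, we are done. Otherwise, observe that one of $X_s$ and $X_t$ has norm greater than $7r$. Take the maximal subinterval of $[s,t]$ that contains this endpoint and on which $\|X_n\|>r$. At its other end, $\|X_n\|\leq2r$. So $U$ changes by more than $5r$ over this subinterval, and \eqref{J4} follows.

\medskip
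$Step\,6$: We prove \eqref{dual}.

Combining \eqref{J1}--\eqref{J4}, we get
\[
\E J_{14r}(X)\leq N\sum_i\mu_i\Big((4S)^q(\tau_i/r)^q\one_{\{\tau_i\leq r<\rho_i\}}+3(\tau_i/r)\one_{\{r<\tau_i\}}\Big).
\]
Multiply by $r^{q-1}$ and integrate over $r>0$. Indices with $\tau_i=0$ contribute nothing, and we find
\[
\int_0^\infty r^{q-1}\E J_r(X)\,dr\leq14^qN\sum_{\tau_i>0}\mu_i\tau_i^q\Big((4S)^q\log^+\frac{\rho_i}{\tau_i}+\frac3{q-1}\Big).
\]
Now apply Lemma \ref{young} to $(X_0,\dots,X_N)$ and take expectations:
\[
\E h(X_0,X_N)\leq N\sum_i\mu_i\big(h(x_i,y_i)+Kc\,\Theta(\tau_i,\rho_i)\big).
\]
The chain takes its values in a fixed finite set, so the left side is bounded independently of $N$. Dividing by $N$ and letting $N\to\infty$ gives \eqref{dual}.
\end{proof}

Put $g(x,y)=h(x,y)+h(y,x)$. Let $(\varphi,B)$ be the pair from Theorem \ref{main}, and write $t=\|x-y\|$ and $\rho=\rho(x,y)$. The triples $(x,y,y)$ and $(y,x,y)$ in \eqref{three} give
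\begin{equation}\label{rem}
-Kc\,\Theta(t,\rho)\leq\R(x,y)\leq g(x,y)+Kc\,\Theta(t,\rho).
\end{equation}
For $\|w\|=\lambda>0$, the triple $(x,y,y+w)$ gives
\[
\langle w,Bx-By\rangle\leq\R(x,y)+Kc\,\Theta(t+2\lambda,\rho).
\]
Taking the supremum over $w$ and using \eqref{rem}, we obtain
\begin{equation}\label{mod}
\lambda\|Bx-By\|\leq g(x,y)+Kc\,\Theta(t,\rho)+Kc\,\Theta(t+2\lambda,\rho).
\end{equation}

\begin{thm}\label{rep}
Let $E$, $C$, $h$, $\varphi$ and $B$ be as in Theorem \ref{main}. Suppose that $g(x,y)\leq c'\|x-y\|^q$ on $C\times C$ for some $c'\geq0$; for monotone $h$, take $c'=0$. Then, for all distinct $x,y\in C$,
\begin{equation}\label{est}
\begin{split}
|\R(x,y)|&\leq(Kc+c')\,\|x-y\|^q\,\ell(x,y),\\
\|Bx-By\|&\leq(10Kc+c')\,\|x-y\|^{q-1}\,\ell(x,y).
\end{split}
\end{equation}
In particular, $(\varphi,B)$ represents $h$.
\end{thm}

\begin{proof}
Use \eqref{rem}, and \eqref{mod} with $\lambda=t$.
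\end{proof}

The case $q=2$, $S=1$, $c'=0$ is Theorem \ref{intro}, with $K_0=10K$. On a convex set we can say exactly when such a representation exists.

\begin{thm}\label{iff}
Let $E$ have martingale type $q\in(1,2]$, let $C\subseteq E$ be convex, and let $h$ be a bifunction on $C$ satisfying $(L_q)$. Then the following are equivalent:
\begin{itemize}
\item[{\rm(i)}] $\limsup_{s\downarrow0}s^{-1}g(x,x+s(y-x))\leq0$ for all $x,y\in C$;
\item[{\rm(ii)}] $g(x,y)\leq\frac{4c}{2^q-2}\|x-y\|^q$ for all $x,y\in C$;
\item[{\rm(iii)}] some pair $(\varphi,B)$ satisfies \eqref{est} for some $c'\geq0$.
\end{itemize}
\end{thm}

\begin{proof}
Theorem \ref{rep} shows that (ii) implies (iii). The identity
\[
g(x,y)=\R(x,y)+\R(y,x)+\langle y-x,Bx-By\rangle
\]
shows that (iii) implies (i).

Assume (i), and let $t=\|x-y\|>0$. The symmetric bifunction $g$ satisfies $(L_q)$ with constant $2c$. Bisect $[x,y]$ repeatedly, each time keeping a half whose endpoints give the larger value of $g$. This produces nested segments $[u_n,v_n]$ of length $t_n=2^{-n}t$ with
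\[
\frac{g(u_n,v_n)}{t_n}\leq\frac{g(u_{n+1},v_{n+1})}{t_{n+1}}+4c\,2^{-q}t_n^{q-1}.
\]
Let $p$ be their common point. Since $g(u_n,v_n)\leq g(p,u_n)+g(p,v_n)+2ct_n^q$, condition (i) at $p$ gives $\limsup_ng(u_n,v_n)/t_n\leq0$. Summing the displayed inequalities over $n\geq0$ proves (ii).
\end{proof}

Condition (i) holds for monotone bifunctions, and for bifunctions that are jointly differentiable at the points of the diagonal. It does not follow from pseudomonotonicity: it fails for $h(x,y)=|x-y|+2(y-x)$ on $[0,1]$, which is one of the examples in \cite[Section 2]{OSOA}.

\section{\textbf{Applications}}

We first show that a pseudomonotone problem has the same solutions as a mixed variational inequality with a continuous operator, even when condition (i) of Theorem \ref{iff} fails. One pair $(\varphi,B)$ works for all convex constraint sets.

\begin{thm}
Let $E$ have martingale type $q\in(1,2]$, let $C\subseteq E$ be closed and convex, and let $h$ satisfy {\rm A1}, {\rm A3}, {\rm A4} and $(L_q)$. Let $(\varphi,B)$ be given by Theorem \ref{main}. Then $B$ is norm-to-norm continuous. Moreover, for every convex $D\subseteq C$ and every $x\in D$, the following are equivalent:
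\begin{itemize}
\item[{\rm(i)}] $h(x,y)\geq0$ for all $y\in D$;
\item[{\rm(ii)}] $\displaystyle\liminf_{s\downarrow0}\frac{\varphi(x+s(y-x))-\varphi(x)}s+\langle y-x,Bx\rangle\geq0$ for all $y\in D$.
\end{itemize}
\end{thm}

\begin{proof}
By A3, $g(x,y)\to0$ as $y\to x$. So \eqref{mod} gives
\[
\limsup_{y\to x}\|Bx-By\|\leq Kc\,\lambda^{-1}\Theta(2\lambda,2\|x-o\|),
\]
and the right side tends to $0$ with $\lambda$. Thus $B$ is continuous.

Fix $y\in D$ and put $x_s=x+s(y-x)$ for $0\leq s\leq1$. By convexity and \eqref{rem},
\[
s\,h(x,y)\geq h(x,x_s)\geq\varphi(x_s)-\varphi(x)+s\langle y-x,Bx\rangle-o(s).
\]
Hence (ii) implies (i).

Conversely, assume (i). By A1, $h(x_s,x)\leq0$. By convexity, $h(x_s,x_{s'})\leq0$ whenever $0\leq s'\leq s$. Fix $s$ and put $s_k=ks/m$. The lower bound in \eqref{rem} gives, uniformly in $1\leq k\leq m$,
\[
\varphi(x_{s_k})-\varphi(x_{s_{k-1}})+\frac sm\langle y-x,Bx_{s_k}\rangle\geq-O(m^{-q}\log m).
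\]
Summing over $k$ and letting $m\to\infty$, we get
\[
\varphi(x_s)-\varphi(x)+\int_0^s\langle y-x,Bx_u\rangle\,du\geq0.
\]
Divide by $s$ and let $s\downarrow0$ to obtain (ii).
\end{proof}

Next, we approximate a monotone problem by a mixed variational inequality of the classical kind. In the rest of this section, $K$ is the constant of Theorem \ref{main} for $q=2$ and $S=1$.

\begin{thm}\label{approx}
Let $C$ be a closed convex subset of a Hilbert space $H$, with diameter $d\in(0,\infty)$. Let $h$ be a monotone bifunction on $C$ satisfying {\rm A4} and $(L_2)$. For $0<\delta\leq1$, put $L=30Kc\,(1+\log(2/\delta))$. Then there exist a lower semicontinuous convex function $\psi:C\to\mathbb{R}$ and an $L$-Lipschitz operator $G:H\to H$ such that
\[
h_\delta(x,y)=\psi(y)-\psi(x)+\langle y-x,Gx\rangle
\]
satisfies
\begin{equation}\label{app}
|h(x,y)-h_\delta(x,y)|\leq L\big(\|x-y\|^2+\delta^2d^2\big),\quad\forall x,y\in C.
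\end{equation}
Moreover, let $D\subseteq C$ be convex and $x\in D$. If one of $h(x,\cdot)$ and $h_\delta(x,\cdot)$ is nonnegative on $D$, then the other is at least $-2L\delta d^2$ on $D$.
\end{thm}

\begin{proof}
Put $s=\delta d$, $\Lambda=L/3$ and $t=\|x-y\|$. We have $\rho(x,y)\leq2d$, and $t(1+\log(2d/t))$ is nondecreasing on $(0,2d]$. So Theorem \ref{rep} gives
\[
|\R(x,y)|\leq\Lambda(t^2+s^2),\qquad\|Bx-By\|\leq\Lambda\max\{t,s\}.
\]
Thus $B$ is $\Lambda$-Lipschitz on a maximal $s$-separated subset of $C$. By Kirszbraun's theorem, this restriction has a $\Lambda$-Lipschitz extension $B_1:H\to H$. On $C$ we have $\|Bx-B_1x\|\leq2\Lambda s$.

Put $\varphi_1=\varphi+\Lambda\|\cdot\|^2$, and let $\xi_x$ be a subgradient of $h(x,\cdot)$ at $x$. The bound on $\R$ yields
\[
\varphi_1(y)\geq\varphi_1(x)+\langle y-x,\xi_x-Bx+2\Lambda x\rangle-\Lambda s^2,\quad\forall x,y\in C.
\]
Let $\psi(y)$ be the supremum of the right side over $x\in C$. Then $\psi$ is convex and lower semicontinuous, and $e=\varphi_1-\psi$ takes its values in $[0,\Lambda s^2]$. The operator $Gx=B_1x-2\Lambda x$ is $L$-Lipschitz, and
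\[
h(x,y)-h_\delta(x,y)=\R(x,y)+e(y)-e(x)-\Lambda t^2+\langle y-x,Bx-B_1x\rangle.
\]
The right side has absolute value at most $2\Lambda(t^2+s^2)+2\Lambda st$, which proves \eqref{app}.

For the last assertion, apply \eqref{app} to $x$ and $x+\delta(y-x)$, where the error is at most $2L\delta^2d^2$. Then use convexity in the second variable and divide by $\delta$.
\end{proof}

Our last application is a dimension-free form of the classical log-Lipschitz estimate. It needs no bound on the symmetric part of the derivative.

\begin{thm}
Let $C$ be an open convex subset of a Hilbert space $H$, let $o\in C$, and let $A:C\to H$ be a $C^1$ operator with $\|A'(x)-A'(x)^*\|\leq\kappa$ on $C$, where $\kappa>0$. Then $A=\nabla\varphi+B$, where $\varphi$ is Fr\'echet differentiable and
\[
\|Bx-By\|\leq\tfrac52K\kappa\,\|x-y\|\,\ell(x,y)
\]
for all distinct $x,y\in C$.
\end{thm}

\begin{proof}
By Lemma \ref{stokes}, $h=I_A$ is monotone and satisfies $(L_2)$ with $c=\kappa/4$. Take $(\varphi,B)$ from Theorem \ref{rep}. Since $I_A(x,y)=\langle y-x,Ax\rangle+o(\|y-x\|)$, the function $\varphi$ has Fr\'echet derivative $Ax-Bx$ at $x$.
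\end{proof}

\section{\textbf{Examples}}

We now show that the preceding results are sharp. Let $(t_n)$ be the nonincreasing sequence that takes the value $2^{-j}$ exactly $N_j=\lfloor4^j/j^2\rfloor$ times, for $j=2,3,\dots$. Then
\begin{equation}\label{tn}
\sum_nt_n^2<1,\qquad\sum_nt_n^2\log(1/t_n)=\infty.
\end{equation}
We write $(e_n)$ for the standard basis of $\ell_2$.

\begin{thm}\label{ex}
On the compact convex set $C=\{x\in\ell_2:|x_n|\leq t_n\text{ for all }n\}$ there is a monotone bifunction $h$ that satisfies {\rm A1--A5} with $f=\frac12\|\cdot\|^2$ and has the following properties.
\begin{itemize}
\item[{\rm(i)}] No pair $(\varphi,B)$ satisfies $|\R(x,y)|\leq\omega(\|x-y\|)$ on $C\times C$ with $\omega(t)=o(t^2\log(1/t))$ as $t\downarrow0$.
\item[{\rm(ii)}] If $(\varphi,B)$ represents $h$, then the modulus of continuity of $B$ is not $o(t\log(1/t))$.
\item[{\rm(iii)}] For all sufficiently small $\varepsilon>0$, if some pair satisfies $|\R(x,y)|\leq L\|x-y\|^2+\varepsilon$ on $C\times C$, then $L\geq\frac17\log(1/\varepsilon)$.
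\item[{\rm(iv)}] No pair $(\varphi,B)$ with $\varphi$ convex and lower semicontinuous represents $h$.
\end{itemize}
\end{thm}

\begin{proof}
Let $\sigma$ be the odd function with $\sigma(u)=2^j$ for $2^j<u\leq2^{j+1}$, $j\in\mathbb{Z}$. It is nondecreasing, and $|\sigma(u)|\leq|u|$. For $x\in C$, put
\[
T_n(x)=\sum_{m\geq n}x_m^2,\qquad(Fx)_n=\sigma(x_n)\log\frac1{T_n(x)},
\]
where $(Fx)_n=0$ if $x_n=0$. Since $T_n\leq1$, we have
\[
\|Fx\|^2\leq\sum_{x_n\neq0}(T_n-T_{n+1})\log^2T_n\leq\int_0^1\log^2s\,ds=2.
\]

\medskip
$Step\,1$: We show that $Ax=Fx+4x$ is monotone on $C$ and that
\begin{equation}\label{circ}
|I_A(x,z)-I_A(x,y)-I_A(y,z)|\leq4\|x-y\|\,\|y-z\|.
\end{equation}

Let $\chi$ be a smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\sigma_k$ be the odd function given for $u\geq0$ by
\[
\sigma_k(u)=\sum_{|j|\leq k}2^{j-1}\chi\big(k(u-2^j)\big).
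\]
Each $\sigma_k$ is smooth and nondecreasing and vanishes near $0$. Also, $|\sigma_k|\leq|\sigma|$ and $\sigma_k\to\sigma$ pointwise.

Define $F_k$ in the same way as $F$, with $\sigma_k$ in place of $\sigma$ and with all coordinates after the $k$-th set to zero. Then $F_k$ is smooth on $\ell_2$. On $C$ we have $\|F_kx\|\leq\sqrt2$ and $F_kx\to Fx$. For $x\in C$, the derivative is $F_k'(x)=\Delta-2\Gamma$, where $\Delta$ is diagonal and nonnegative, and
\[
(\Gamma w)_n=\frac{\sigma_k(x_n)}{T_n}\sum_{m\geq n}x_mw_m\quad\text{if }n\leq k\text{ and }x_n\neq0.
\]
The other rows of $\Gamma$ vanish.

We claim that $\|\Gamma\|\leq2$. Let $v$ be the function on $(0,\infty)$ that equals $|w_m/x_m|$ on each nonempty interval $(T_{m+1},T_m]$ and vanishes elsewhere. Then $\int v^2\leq\|w\|^2$. If $v^*$ is the decreasing rearrangement of $v$, then for $0<s\leq T_n$,
\[
|(\Gamma w)_n|\leq\frac{|x_n|}{T_n}\int_0^{T_n}v\leq\frac{|x_n|}s\int_0^sv^*.
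\]
The interval $(T_{n+1},T_n]$ has length $x_n^2$. Hence Hardy's inequality gives
\[
\|\Gamma w\|^2\leq\int_0^\infty\Big(\frac1s\int_0^sv^*\Big)^2ds\leq4\|w\|^2,
\]
as claimed.

It follows that $x\mapsto F_kx+4x$ is monotone on $C$ and satisfies the hypothesis of Lemma \ref{stokes} with $\kappa=8$. Letting $k\to\infty$ and using bounded convergence completes this step.

\medskip
$Step\,2$: We define $h$ and verify A1--A5.

Put
\begin{align*}
h_1(x,y)&=\sup_{z\in C}\big\{I_A(x,z)+\langle y-z,Az+4(z-x)\rangle\big\},\\
h(x,y)&=h_1(x,y)+4\langle y-x,x\rangle.
\end{align*}
The choice $z=y$ gives $h_1\geq I_A$. By monotonicity, $\langle y-z,Az\rangle\leq I_A(z,y)$. So \eqref{circ} bounds the expression in braces by
\[
I_A(x,y)+2\|x-z\|^2+2\|z-y\|^2+4\langle y-z,z-x\rangle=I_A(x,y)+2\|x-y\|^2.
\]
We also have $I_A(x,y)=I_F(x,y)+2\|y\|^2-2\|x\|^2$ and $4\langle y-x,x\rangle=2\|y\|^2-2\|x\|^2-2\|x-y\|^2$. Therefore
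\begin{equation}\label{sand}
-2\|x-y\|^2\leq h(x,y)-I_F(x,y)-4\|y\|^2+4\|x\|^2\leq0.
\end{equation}
Since $I_F$ is antisymmetric, $h$ is a monotone bifunction, and A1 holds. By \eqref{circ} and \eqref{sand}, $h$ satisfies $(L_2)$ with $c=4$, and so A2 holds.

The formula for $h(x,\cdot)$ defines a Lipschitz convex function on all of $\ell_2$, with a Lipschitz constant independent of $x$. This gives A4. Since $A$ is bounded, \eqref{circ} shows that $I_A(\cdot,z)$ is Lipschitz, uniformly in $z$. Thus $h$ is Lipschitz on $C\times C$. As $C$ is compact, A3 and A5 follow.

\medskip
$Step\,3$: We prove (i), (ii) and (iii).

Suppose that $|\R(x,y)|\leq\omega(\|x-y\|)$ on $C\times C$, and put $\varphi_0=\varphi-4\|\cdot\|^2$. By \eqref{sand},
\begin{equation}\label{IF}
|I_F(x,y)-\varphi_0(y)+\varphi_0(x)-\langle y-x,Bx\rangle|\leq\omega(\|x-y\|)+2\|x-y\|^2.
\end{equation}
Fix $j\geq2$, and put $t=2^{-j}$ and $N=N_j$. The martingale $X_n=t\sum_{m\leq n}\epsilon_me_m$, $0\leq n\leq N$, stays in $C$. Directly from the definition of $F$,
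\begin{align*}
I_F(X_{n-1},X_n)&=\int_0^t\sigma(u)\log\frac1{u^2}\,du,\\
I_F(0,X_N)&=\sum_{n=1}^N\int_0^t\sigma(u)\log\frac1{(N-n+1)u^2}\,du.
\end{align*}
Since $\int_0^t\sigma=t^2/3$, we obtain
\[
\sum_{n=1}^NI_F(X_{n-1},X_n)-I_F(0,X_N)=\frac{t^2}3\log N!.
\]
Apply \eqref{IF} to each term on the left and take expectations. The terms with $\varphi_0$ cancel, and the terms with $B$ have mean zero. Hence
\begin{equation}\label{low}
\frac{t^2}3\log N!\leq N\omega(t)+\omega(t\sqrt N)+4Nt^2.
\end{equation}

As $j\to\infty$, we have $t\sqrt N\to0$, and the left side of \eqref{low} is asymptotic to $\frac23Nt^2\log(1/t)$. Under the assumption in (i), the right side would be $o(Nt^2\log(1/t))$. This proves (i).

For (iii), take $\omega(u)=Lu^2+\varepsilon$ and choose $j$ with $\sqrt\varepsilon\leq t<2\sqrt\varepsilon$. The right side of \eqref{low} is then at most $(2L+6)Nt^2$. So $2L+6\geq(\frac13-o(1))\log(1/\varepsilon)$ as $\varepsilon\downarrow0$, which proves (iii).

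For (ii), let $(\varphi,B)$ represent $h$, and let $\eta$ be the modulus of continuity of $B$. By \eqref{sand}, $(\varphi_0,B)$ represents $I_F$. Put $x_s=x+s(y-x)$. Since $I_F$ is additive along a segment, the function $s\mapsto I_F(x,x_s)-\varphi_0(x_s)$ has derivative $\langle y-x,Bx_s\rangle$ at every $s\in[0,1]$. By the mean value theorem and \eqref{sand}, we may take $\omega(u)=u\eta(u)+2u^2$. So (ii) follows from (i).

\medskip
$Step\,4$: We prove (iv).

Suppose that $(\varphi,B)$ represents $h$ and that $\varphi$ is convex and lower semicontinuous. The set $C$ is the image of the unit ball of $\ell_\infty$ under a bounded linear operator. A finite lower semicontinuous convex function on a ball of a Banach space is continuous at the centre. Hence $\varphi$ is bounded above on $\delta C$ for some $\delta=2^{-k}$, $k\geq1$.

Put $u_n=\delta t_n/2$ and $Y_n=2\sum_{m\leq n}\epsilon_mu_me_m\in\delta C$. For $0<|s|\leq t_n$, the $n$-th coordinate of $F(Y_{n-1}+se_n)$ is $\sigma(s)\log(1/s^2)$. Since $u_n$ is a power of $2$, this function of $s$ jumps upward by $u_n\log(1/u_n)$ at $s=u_n$ and at $s=-u_n$. So, at $x=Y_{n-1}\pm u_ne_n$, \eqref{sand} gives
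\[
h(x,x+se_n)+h(x,x-se_n)=s\,u_n\log(1/u_n)+o(s)\quad\text{as }s\downarrow0.
\]
When the representation is inserted on the left, the two terms with $Bx$ cancel. Thus the derivative of the convex function $s\mapsto\varphi(Y_{n-1}+se_n)$ has the same two jumps. Consequently,
\[
\frac{\varphi(Y_{n-1}+2u_ne_n)+\varphi(Y_{n-1}-2u_ne_n)}2-\varphi(Y_{n-1})\geq u_n^2\log(1/u_n).
\]
By \eqref{tn}, $\E\varphi(Y_n)\to\infty$. This contradicts the upper bound for $\varphi$ on $\delta C$.
\end{proof}

The second example shows that reflexivity of the space cannot replace smoothness. We give $X\times X$ the norm $(\|x\|^2+\|u\|^2)^{1/2}$.

\begin{thm}
A Banach space $X$ is superreflexive if and only if every monotone bifunction satisfying $(L_2)$ on a bounded subset of $X\times X$ admits a pair $(\varphi,B)$ whose remainder is bounded by $\omega(t)$, where $t$ is the distance between the two points and $\omega(t)=o(t)$ as $t\downarrow0$. For $X=\ell_p$ with $1<p\leq2$, one cannot always achieve $\omega(t)=o(t^p)$.
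\end{thm}

\begin{proof}
If $X$ is superreflexive, then $X\times X$ has martingale type $q$ for some $q\in(1,2]$, by Lemma \ref{pis}. On a bounded set, $(L_2)$ implies $(L_q)$. So Theorem \ref{rep} provides the required pair.

For the other assertions, let $C$ be the product of two closed unit balls of $X$, and put
\[
h\big((x,u),(y,v)\big)=\|u\|\,\|y\|+(1-\|x\|)\|v\|-\|u\|.
\]
This bifunction is antisymmetric, and convex in its second variable. For $a_1,a_2,a_3\in C$, the quantity $|h(a_1,a_3)-h(a_1,a_2)-h(a_2,a_3)|$ is twice the area of the planar triangle whose vertices are the images of the $a_i$ under the $1$-Lipschitz map $(x,u)\mapsto(\|x\|,\|u\|)$. So $(L_2)$ holds with $c=1/2$.

Suppose that some pair has remainder bounded by $\omega$. Let $M$ be a dyadic martingale in the unit ball of $X$, with $M_0=0$ and with $N$ differences, each of norm $t$. Let $M'$ be an independent copy. Go from $(0,0)$ to $(M_N,M_N')$ by moving one coordinate along its martingale and then the other. The two possible orders give two martingales, and the sums of $h$ along their steps differ by $2\|M_N\|\,\|M_N'\|$. The terms with $\varphi$ cancel, and the terms with $B$ have mean zero. Hence
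\begin{equation}\label{two}
(\E\|M_N\|)^2\leq2N\omega(t).
\end{equation}

In $\ell_p$, take $t=N^{-1/p}$ and $M_n=t\sum_{m\leq n}\epsilon_me_m$. Then \eqref{two} gives $\omega(t)\geq t^p/2$.

Finally, suppose that $X$ is not superreflexive. Take a martingale $(Y_n)_{n=0}^N$ in the unit ball of $X^*$ from Lemma \ref{pis}(ii), with differences $\epsilon_ny_n$. Choose unit vectors $w_n=w_n(\epsilon_1,\dots,\epsilon_{n-1})$ in $X$ with $\langle w_n,y_n\rangle>\theta$, and put $M_n=N^{-1}\sum_{m\leq n}\epsilon_mw_m$. Then $\E\|M_N\|\geq\E\langle M_N,Y_N\rangle\geq\theta$. By \eqref{two}, $\omega(1/N)\geq\theta^2/(2N)$ for every $N$, so $\omega(t)$ is not $o(t)$.
\end{proof}

\section{\textbf{Data Availability}}

This work is theoretical and involves no data.

\end{document}
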